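# Active Learning on Adversarially Corrupted Graphs with a Budget-Independent Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary attaches a set of corrupted vertices to a graph $G^*$ through at most $b$ of its vertices. A learner must identify the corrupted vertices by querying labels, with at most $\gamma n$ mistakes and confidence $1-\delta$. Bressan, Cesa-Bianchi, d'Orsi, Esposito and Lattanzi (2026) do this in polynomial time with $\tilde O(1/\gamma)\cdot(\log\frac1\delta+b\sqrt{\log n})$ queries, provided that the vertex boundaries of large sets in $G^*$ exceed $b$ by a factor $\tilde\Omega(\gamma^{-6})\sqrt{\log n}$.

We show that $O(\log\frac1\gamma+\log\frac1\delta)$ queries suffice in polynomial time, already when this factor is $\Omega(\gamma^{-1}\sqrt{\log(b/\gamma)})$. The query bound depends on neither $b$ nor $n$, and it is optimal. It is one end of a tradeoff: for fixed $\gamma$ and $\delta$, any factor $r$ above a constant allows recovery with $O(1+b\,e^{-\Omega(r^2)})$ queries. The main tool is a decomposition theorem for arbitrary graphs. After a small set of vertices is deleted, a single well-spread stochastic matrix approximately preserves, on the large components, every set with small vertex boundary.

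## 1 Introduction

Fake accounts in a social network are cheap to create and to link to one another. Persuading genuine users to link to them is harder, so the fake accounts tend to reach the rest of the network through few genuine ones. The operator sees the whole graph and can have individual accounts inspected, at a cost. How many inspections does it take to find most of the fake accounts?

Bressan et al. (2026) formalized this question as an active learning problem. Their adversary pays only for the number $b$ of genuine vertices adjacent to corrupted ones. They gave an efficient algorithm for the case in which large sets of genuine vertices have many more than $b$ neighbors. Its query bound grows as $b\sqrt{\log n}$, so a stronger attack calls for proportionally more inspections. For the strongest attacks that their theorem allows, the bound is linear in $n$.

**Our result.** We remove the dependence of the query complexity on $b$ and on $n$, while also weakening the expansion assumption. If the expansion is too small for this guarantee, the algorithm can compensate with more labels. The number it needs falls off like a Gaussian in the ratio between the expansion and the budget.

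**Problem formulation.** We use the model of Bressan et al. (2026). For a vertex set $S$ in a graph $F$, the *frontier* $\partial_F(S)$ consists of the vertices outside $S$ that have a neighbor in $S$. For $t>0$, let
$$\partial_t(F)=\min\{|\partial_F(S)| : t\le |S|\le |V(F)|-t\}.$$
This quantity does not decrease when $t$ grows or when edges are added.

**Definition 1 (Adversarial model).** Starting from a graph $G^*=(V^*,E^*)$, an adversary with budget $b$ adds a set $I$ of at most $|V^*|$ new, *corrupted* vertices. It then adds any edges it likes, as long as the resulting graph $G=(V,E)$ satisfies $|\partial_G(I)|\le b$. We write $n=|V|$.

**Definition 2 (Weak recovery).** An algorithm receives $G,\gamma,\delta$, but neither $b$ nor $|I|$. A query at a vertex $v$ reveals whether $v\in I$. The algorithm achieves *$(\gamma,\delta,q,b)$-weak recovery* if it makes at most $q$ queries and, with probability at least $1-\delta$, its output $\hat I$ satisfies $|\hat I\triangle I|\le\gamma n$.

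We assume throughout that $\gamma,\delta\in(0,\frac12]$ and $n\ge4$.

**Theorem 3 (Weak recovery).** *There is a universal constant $C$ such that, for every integer $h\ge1$, a randomized algorithm running in time $\mathrm{poly}(n,h,\frac1\gamma,\log\frac1\delta)$ achieves $(\gamma,\delta,q,b)$-weak recovery whenever*

*(i)* $\displaystyle q\ge C\,h\Big(\log\frac1\gamma+\log\frac1\delta\Big)$*, and*

*(ii)* $\displaystyle b<\frac{\gamma}{C\sqrt{\log\big(e+\frac{b}{\gamma h}\big)}}\cdot\partial_{\eta n}(G^*)$*, where $\eta=\gamma/100$.*

The table compares this with the main theorem of Bressan et al. (2026), omitting constant factors.

| | Queries | Allowed ratio $b/\partial_{\eta n}(G^*)$ | $\eta$ |
|---|---|---|---|
| Bressan et al. | $\frac{\mathrm{polylog}(1/\gamma)}{\gamma}\big(\log\frac1\delta+b\sqrt{\log n}\big)$ | $\frac{\gamma^6}{\log^3(1/\gamma)\sqrt{\log n}}$ | $\frac{\gamma}{\log(1/\gamma)}$ |
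| Theorem 3, $h=1$ | $\log\frac1\gamma+\log\frac1\delta$ | $\frac{\gamma}{\sqrt{\log(e+b/\gamma)}}$ | $\gamma$ |
| Theorem 3, any $h$ | $h\big(\log\frac1\gamma+\log\frac1\delta\big)$ | $\frac{\gamma}{\sqrt{\log(e+b/(\gamma h))}}$ | $\gamma$ |

Since $\log(e+b/\gamma)=O(\log n\cdot\log\frac1\gamma)$, the case $h=1$ improves all three columns at once. For example, take $\gamma,\delta$ constant, $\partial_{\eta n}(G^*)=\Omega(n)$, and $b$ a small multiple of $n/\sqrt{\log n}$. The earlier bound is then $O(n)$ queries, and ours is $O(1)$.

Larger values of $h$ shrink the square-root factor in (ii), down to a constant. At an extra cost in $\gamma$, the algorithm can find a suitable $h$ by itself.

**Corollary 4 (Queries versus expansion).** *There are a universal constant $C'$ and a randomized polynomial-time algorithm, given only $G,\gamma,\delta$ and the oracle, with the following guarantee. Suppose that $b\ge1$ and $r:=\partial_{\gamma n/400}(G^*)/b\ge C'/\gamma$. Then, with probability at least $1-\delta$, the algorithm returns $\hat I$ with $|\hat I\triangle I|\le\gamma n$ after*
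$$O\Big(\frac1\gamma\log\frac1\delta\cdot\Big(1+\frac b\gamma\,e^{-(\gamma r/C')^2}\Big)\Big)\quad\text{queries.}$$

The query bound for $h=1$ is optimal, even under a polynomially large expansion ratio. If running time is ignored, the same bound is attainable as soon as the ratio exceeds one.

**Theorem 5 (Optimal query complexity).** *Let $\eta=\gamma/100$.*

*(i) An exponential-time algorithm achieves weak recovery with $q=O(\log\frac1\gamma+\log\frac1\delta)$ whenever $b<\partial_{\eta n}(G^*)$.*

*(ii) Let $\gamma\le\frac1{24}$ and $\delta\le\frac14$. There is $\alpha=\alpha(\gamma)>0$ such that the following holds for infinitely many $n$. Any algorithm that achieves weak recovery with $q$ queries on all $n$-vertex instances satisfying $n^\alpha b<\partial_{\eta n}(G^*)$ has $q=\Omega(\log\frac1\gamma+\log\frac1\delta)$.*

The strict inequality in (i) is needed. If $G$ is a star and $I$ is any set of at most $n/2$ leaves, we may take $b=1=\partial_{\eta n}(G^*)$, and the graph says nothing about which leaves are corrupted. We leave open whether (i) can be achieved in polynomial time.

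**Auxiliary result: kernels for sets with small frontier.** Theorem 3 rests on a statement that involves neither labels nor expansion. For an $n$-vertex graph $G$, call a component of $G-U$ *large* if it has more than $n/3$ vertices.

**Definition 6 (Kernel).** Let $F$ be a graph on $N$ vertices. A *$(k,h,\varepsilon)$-kernel* of $F$ is a row-stochastic matrix $P$ indexed by $V(F)$, with all entries at most $16h/N$, such that
$$\sum_{u,v}P(u,v)\,|\mathbf 1_S(u)-\mathbf 1_S(v)|\le3\varepsilon N\qquad\text{for every }S\subseteq V(F)\text{ with }|\partial_F(S)|\le k.$$

**Theorem 7 (Kernel decomposition).** *A Las Vegas polynomial-time algorithm, given a graph $G$, integers $k,h\ge1$ and $\varepsilon\in(0,1)$, returns a vertex set $U$ and a $(k,h,\varepsilon)$-kernel of every large component of $G-U$. The set satisfies $|U|=O(\Lambda(k))$, where*
$$\Lambda(k):=\frac k\varepsilon\sqrt{\log\Big(e+\frac{k}{\varepsilon h}\Big)}.$$

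## 2 Related work

**Sybil attacks.** Defenses such as that of Yu et al. (2008) assume that the honest region mixes rapidly and that few edges leave it; see Alvisi et al. (2013) for a survey. The vertex budget, the oracle formulation and the role of $\partial_{\eta n}(G^*)$ are due to Bressan et al. (2026), the work closest to ours. Their algorithm repeatedly extracts a poorly expanding set and may query its whole frontier, which accounts for the term $b\sqrt{\log n}$. We delete separators without querying them.

**Active learning on graphs.** Guarantees in terms of the cut between the two classes, or of its endpoints, were given by Guillory and Bilmes (2009), Cesa-Bianchi et al. (2010) and Dasarathy et al. (2015). John et al. (2026) recently gave an approximation algorithm for the associated label selection problem. One of our steps cleans up predicted labels by a minimum cut, an idea found in Blum and Chawla (2001) and Andersen and Lang (2008).

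**Graph partitioning.** Building on Arora et al. (2009), Feige et al. (2008) gave an $O(\sqrt{\log k})$ pseudo-approximation for balanced vertex separators of size $k$. For $h=1$, Theorem 7 is close in spirit to applying such an algorithm repeatedly. Anand et al. (2024) obtain ratios depending on $k$ by extending the sample sets of Feige and Mahdian (2006). We use a volume argument in the style of Leighton and Rao (1999) instead. Louis and Venkat (2018) find planted vertex cuts without labels, under spectral or randomness assumptions that we do not make.

The form of our tradeoff comes from Manurangsi and Trevisan (2018), who obtain an $O(r)$-approximation for balanced edge separators in time $\exp(n/2^{r^2})\,\mathrm{poly}(n)$. They observed that the structure theorem of Arora et al. (2009) and Lee (2005) improves when all balls are small, and we use their statement as a black box. They reach this case by conditioning a high-degree sum-of-squares solution. We use convex duality, which keeps the time polynomial and moves the cost to labels. Choosing a maximally spread solution of a relaxation in order to learn about all integral solutions also appears in list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020).

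**Noisy binary search.** Our last step adapts the weighted-median method (Burnashev and Zigangirov, 1974; Karp and Kleinberg, 2007; Ben-Or and Hassidim, 2008; Emamjomeh-Zadeh et al., 2016). It ends with a Scheffé-type tournament (Devroye and Lugosi, 2001).

**Organization.** Section 3 describes the argument and states its main lemmas. Appendix A proves Theorem 3 and Corollary 4, Appendix B proves Theorem 7, and Appendix C proves Theorem 5. Appendix D states the external results that we use.

**Notation.** Logarithms are natural unless a base is shown. We identify a component with its vertex set, and we call the vertices of $V^*$ *honest*. For a pseudometric $d$, we write $B(u,\tau)=\{v:d(u,v)<\tau\}$. A function $f$ is *Lipschitz* if $|f(u)-f(v)|\le d(u,v)$ for all $u,v$.

## 3 Techniques

### 3.1 A vertex deletion problem

The algorithm tries to isolate the honest vertices in one component. The proof of Theorem 3 uses the expansion of $G^*$ only through the following lemma.

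**Lemma 8 (Giant component).** *If $U\subseteq V$ and $|U|<\partial_{\eta n}(G^*)$, where $\eta=\gamma/100$, then some component of $G-U$ contains more than $|V^*|-\eta n$ honest vertices.*

So we may delete any vertices we like, whatever their labels, provided that we delete few of them. The goal is to leave few corrupted vertices in the giant component.

**Definition 9 (Purifying set).** A set $U$ is *$\nu$-purifying* if every large component $W$ of $G-U$ satisfies $\min\{|W\cap I|,|W\setminus I|\}\le\nu n$.

### 3.2 Computing purifying sets

Suppose that we know some $k\ge b$. On a large component, consider the negative type metrics that relax cuts with frontier at most $k$. Among them, maximize the average distance from a vertex to its nearest $\frac1{16h}$-fraction of the component.

If the optimum is small, the minimax theorem gives one stochastic matrix that certifies this for every feasible metric, including the unknown cut metric of $I$. That matrix is a kernel.

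If the optimum is large, then in the main case many vertices have balls of measure $O(1/h)$. Since the fractional separator has total weight at most $k$, the metric can be coarsened to roughly $k/\varepsilon$ points. Each ball then holds roughly $k/(\varepsilon h)$ points, and rounding loses only the square root of the logarithm of this number. We delete the resulting separator and repeat, which gives Theorem 7.

Labels enter only afterwards. For most vertices $u$, the label of $u$ is close to the average label under row $u$ of the kernel. The rows are spread out, so one small uniform sample estimates nearly all of these averages. A minimum cut then turns the predictions into a further small deletion.

**Lemma 10 (Purification).** *There are a universal constant $C_1$ and a Las Vegas polynomial-time algorithm with the following guarantees. It receives $G,k,h,\varepsilon$ as in Theorem 7, and the labels of $O(h\log\frac1{\varepsilon\delta})$ independent uniform vertices. The size of this sample does not depend on $k$. It returns a set $U$ such that:*

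*(i) $|U|\le C_1\Lambda(k)$, whatever the labels are;*

*(ii) if $|\partial_G(I)|\le k$, then $U$ is $27\varepsilon$-purifying with probability at least $1-\delta$.*

### 3.3 Searching for the budget

Since $b$ is unknown, we try every power of two as $k$, reusing the same sample. Testing the candidates one at a time would bring back a dependence on $n$. To avoid this, we accumulate the deleted sets as $k$ grows, which only doubles the bound on their size. The large components then form at most two chains, and a chain can be searched by bisection. The following definition isolates what the search needs.

**Definition 11 (Aligned family).** A family $\mathcal F$ of subsets of $V$ is *aligned with $I$* if it has a member $S^*$ such that every $S\in\mathcal F$ satisfies
$$|S|\le|S^*|\ \Rightarrow\ |S\setminus I|\le\frac{\gamma n}{40},\qquad\qquad |S|\ge|S^*|\ \Rightarrow\ |I\setminus S|\le\frac{\gamma n}{40}.$$

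**Lemma 12 (Selection).** *There is an algorithm that, given at most three explicitly listed families, runs in polynomial time and makes $O(\log\frac1\gamma+\log\frac1\delta)$ queries. If one of the families is aligned with $I$, then with probability at least $1-\delta$ it returns $\hat I$ with $|\hat I\triangle I|\le\gamma n$.*

## Appendix A. Algorithm for weak recovery

We first derive Theorem 3 and Corollary 4 from Lemmas 8, 10 and 12, and then prove the lemmas.

### A.1 Proof of Theorem 3

Set $\varepsilon=\gamma/1080$, and use Lemmas 10 and 12 with failure probability $\delta/3$ each.

> **Algorithm 1 (Weak recovery)**
>
> 1. Query the uniform sample required by Lemma 10.
> 2. For $k=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, apply Lemma 10 with this sample to obtain $U_k$. Let $\bar U_k=U_1\cup U_2\cup U_4\cup\dots\cup U_k$ and $\bar U_0=\emptyset$.
> 3. Let $\mathcal W$ be the collection of all large components of all the graphs $G-\bar U_k$. For each inclusion-minimal $W_0\in\mathcal W$, form the family $\{V\setminus W: W\in\mathcal W,\ W\supseteq W_0\}$.
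> 4. Apply Lemma 12 to these families and return its output.

The sets $\bar U_k$ increase with $k$, so any two members of $\mathcal W$ are nested or disjoint. No three are pairwise disjoint, because each has more than $n/3$ vertices. Step 3 therefore produces at most two families, each of them a chain. The complement of every $W\in\mathcal W$ belongs to one of them.

The algorithm makes $O(h\log\frac1{\gamma\delta})$ queries. The only step with random running time is the search in Theorem 17, which is called $O(n\log n)$ times. We abort if any call needs more than $O(\log\frac n\delta)$ attempts. This makes the time polynomial in the worst case and adds at most $\delta/3$ to the failure probability.

It remains to show that one of the chains is aligned with $I$ with probability at least $1-\delta/3$. Let $k$ be the least power of two with $k\ge b$, or let $k=0$ if $b=0$. We claim that
$$|\bar U_k|<\partial_{\eta n}(G^*).\tag{1}$$
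For $b=0$ this is immediate from assumption (ii). For $b\ge1$, note that $\Lambda(x)/x$ is increasing and $\Lambda(2b)\le2\sqrt2\,\Lambda(b)$. Hence
$$|\bar U_k|\le2C_1\Lambda(k)\le6C_1\Lambda(b)=O\Big(\frac b\gamma\sqrt{\log\big(e+\tfrac b{\gamma h}\big)}\Big),$$
and (1) follows from assumption (ii) when $C$ is large enough.

By (1) and Lemma 8, some component $W$ of $G-\bar U_k$ has more than $|V^*|-\eta n>n/3$ honest vertices. In particular $W\in\mathcal W$.

If $b=0$, then $W\cap I=\emptyset$. Otherwise, $U_k$ is $27\varepsilon$-purifying with probability at least $1-\delta/3$. We need this event for this one value of $k$ only. The component of $G-U_k$ containing $W$ is large and has more than $n/3>27\varepsilon n$ honest vertices, so it has at most $27\varepsilon n$ corrupted ones.

In both cases $S^*=V\setminus W$ satisfies
$$|S^*\setminus I|<\eta n\le\frac{\gamma n}{40},\qquad|I\setminus S^*|\le27\varepsilon n=\frac{\gamma n}{40}.$$
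In a chain containing $S^*$, the smaller members are subsets of $S^*$ and the larger ones are supersets. That chain is therefore aligned with $I$, and Lemma 12 completes the proof. ∎

### A.2 Proof of Corollary 4

For $h=1,2,4,\dots$, run Algorithm 1 with accuracy $\gamma/4$ and failure probability $\delta/2$. Test its output on $O(\frac1\gamma\log\frac h\delta)$ fresh uniform vertices, and return it if it mislabels at most a $\gamma/2$ fraction of them. Once $h\ge n$, query every vertex instead.

By Chernoff bounds, except with probability $\delta/(4h)$, the test accepts a set with error at most $\gamma n/4$ and rejects a set with error above $\gamma n$. These probabilities sum to at most $\delta/2$.

Let $C'=8C$ and $y=(\gamma r/C')^2\ge1$. For accuracy $\gamma/4$, assumption (ii) of Theorem 3 reads $\log(e+\frac{4b}{\gamma h})<4y$. Since $e+4e^y<e^{4y}$, it holds for every $h\ge\frac b\gamma e^{-y}$. So, with probability at least $1-\delta$, the procedure returns a correct set no later than the first such round. Round $h$ costs $O(\frac h\gamma\log\frac1\delta)$ queries, and summing over the rounds gives the bound. ∎

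### A.3 The honest vertices stay connected: proof of Lemma 8

Let $t=\eta n$ and $n^*=|V^*|$, so that $n^*\ge\max\{2,100t\}$. A set of $n^*-\lceil t\rceil$ honest vertices is allowed in the definition of $\partial_t(G^*)$. Hence $\partial_t(G^*)\le\lceil t\rceil$, and so $|U|<t$.

Any union of components of $G^*-U$ has its frontier in $G^*$ contained in $U$. It therefore has fewer than $t$ or more than $n^*-t$ vertices. The components cover more than $n^*-t\ge t$ vertices in total. If each had fewer than $t$ vertices, then adding them one at a time would give a union of size in $[t,2t)$, which is impossible. So one component of $G^*-U$ has more than $n^*-t$ vertices, and it lies in a component of $G-U$. ∎

### A.4 From kernels to purifying sets: proof of Lemma 10

Apply Theorem 7, without looking at the sample, to obtain a set $U'$. Let $V'$ be the union of the large components of $G-U'$. Combine their kernels into one matrix $P$, with rows indexed by $V'$ and columns by $V$, by padding with zeros. Its rows sum to one, and its entries are at most $48h/n$.

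**Prediction.** Let $x=\mathbf 1_I$, and let $z_1,\dots,z_Q$ be the sample, where $Q=\lceil1664\,h\log\frac2{\varepsilon\delta}\rceil$. For $u\in V'$ define
$$p(u)=\sum_vP(u,v)\,x(v),\qquad\hat p(u)=\frac1Q\sum_{i=1}^Qn\,P(u,z_i)\,x(z_i).$$
Set $\hat x(u)=1$ if $\hat p(u)\ge\frac12$, and $\hat x(u)=0$ otherwise.

**Cleaning.** Let $\lambda=k/(\varepsilon n)$. Among the partitions $(A_0,Y,A_1)$ of $V'$ with no edge between $A_0$ and $A_1$, empty parts allowed, find one that minimizes
$$|Y|+\lambda\,|\{u\in A_0:\hat x(u)=1\}|+\lambda\,|\{u\in A_1:\hat x(u)=0\}|.\tag{2}$$
This is a minimum cut problem. Give the vertices of $G[V']$ capacity one and its edges infinite capacity. Join the vertices with $\hat x=1$ to a source, and the others to a sink, by edges of capacity $\lambda$. The algorithm returns $U=U'\cup Y$.

**Proof of (i).** The partition with $A_0=V'$ costs at most $\lambda n$. Hence $|Y|\le k/\varepsilon\le\Lambda(k)$, and $|U|=O(\Lambda(k))$.

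**Proof of (ii).** For each large component $W$ of $G-U'$, the frontier of $I\cap W$ in $G[W]$ is contained in $\partial_G(I)$. Since $x$ is Boolean, the kernel property gives
$$\sum_{u\in V'}|x(u)-p(u)|=\sum_{u\in V'}\sum_vP(u,v)\,|x(u)-x(v)|\le3\varepsilon n.$$
So at most $12\varepsilon n$ vertices have $|x(u)-p(u)|\ge\frac14$.

For fixed $u$, the terms $nP(u,z_i)x(z_i)$ are independent, lie in $[0,48h]$, and have mean $p(u)\le1$. Their variance is thus at most $48h$. Bernstein's inequality gives
$$\Pr\big[|\hat p(u)-p(u)|\ge\tfrac14\big]\le2e^{-Q/(1664h)}\le\varepsilon\delta.$$
By Markov's inequality, with probability at least $1-\delta$ this deviation occurs for at most $\varepsilon n$ vertices. On that event, $\hat x$ and $x$ differ on at most $13\varepsilon n$ vertices of $V'$.

The partition with $A_1=I\cap V'$ and $Y=\partial_G(I)\cap V'$ then costs at most $k+13\varepsilon n\lambda=14k$ in (2). So, in the optimal partition, at most $14\varepsilon n$ vertices of $A_0\cup A_1$ lie on the side that disagrees with $\hat x$. It follows that
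$$|A_0\cap I|+|A_1\setminus I|\le27\varepsilon n.$$
Every large component of $G-U$ is a connected subset of $V'\setminus Y$, so it lies inside $A_0$ or inside $A_1$. Hence $U$ is $27\varepsilon$-purifying. ∎

### A.5 Searching an aligned family: proof of Lemma 12

We extract at most ten candidates from each family and then compare all the candidates. The extraction is run on every family, and we analyze it for a family $\mathcal F$ that is aligned with $I$.

**Thinning.** Let $S_1$ be a smallest member of $\mathcal F$. For as long as possible, let $S_{j+1}$ be a smallest member of size at least $|S_j|+\gamma n/4$. This gives $S_1,\dots,S_M$ with $M\le4/\gamma+1$.

Let $j^*$ be the last index with $|S_{j^*}|\le|S^*|$. Then $|S^*|<|S_{j^*}|+\gamma n/4$. Also $|I|\le|S^*|+\gamma n/40$. Hence
$$|S_{j^*}\triangle I|=|I|-|S_{j^*}|+2|S_{j^*}\setminus I|\le\frac{\gamma n}4+\frac{3\gamma n}{40}\le\frac{\gamma n}3.\tag{3}$$

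To *test* an index $j<M$, query a uniform vertex of $S_{j+1}\setminus S_j$, and answer 1 if it is corrupted and 0 otherwise. A test of $M$ always answers 0. Each set $S_{j+1}\setminus S_j$ has at least $\gamma n/4$ vertices. By alignment, a test of $j<j^*$ answers 1 with probability at least $\frac9{10}$, and a test of $j>j^*$ answers 0 with probability at least $\frac9{10}$. Call the opposite answers *misleading*. We assume nothing about tests of $j^*$.

**Search.** Give every index weight one and perform $\ell=\lceil10\log_2M+50\log\frac2\delta\rceil$ rounds. In each round, test an index $j$ such that $\{i\le j\}$ and $\{i\ge j\}$ each carry at least half of the total weight. On answer 1, halve the weights of all $i\le j$. On answer 0, halve the weights of all $i\ge j$. The candidates are the sets $S_j$ whose index was tested at least $\ell/10$ times.

The final total weight is at most $M(3/4)^\ell$. The final weight of $j^*$ is $2^{-\ell_1-\ell_2}$, where $\ell_1$ counts the tests of $j^*$ and $\ell_2$ counts the misleading answers. Therefore
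$$\ell_1+\ell_2\ge\ell\log_2\tfrac43-\log_2M\ge\tfrac{3}{10}\ell.$$
Given the past, each round is misleading with probability at most $\frac1{10}$. By the Azuma–Hoeffding inequality, $\ell_2\le\ell/5$ except with probability $e^{-\ell/50}\le\delta/2$. In that case $\ell_1\ge\ell/10$, so $S_{j^*}$ is a candidate.

**Comparison.** There are at most thirty candidates. For each ordered pair of distinct candidates $S,S'$, estimate the fraction of $S\triangle S'$ that $S$ mislabels. With $O(\log\frac1\delta)$ queries in total, all the estimates are within $\frac18$, except with probability $\delta/2$. Return a candidate $S$ all of whose estimates are at most $\frac58$.

Every vertex of $S\triangle S'$ is mislabeled by exactly one of the two sets. So a candidate $S'$ of least error has all its true fractions at most $\frac12$, and it qualifies. If a different set $S$ is returned, then $S$ mislabels at most $\frac34$ of $S\triangle S'$, and $S'$ mislabels at least $\frac14$ of it. The two sets agree elsewhere, so $|S\triangle I|\le3|S'\triangle I|$. By (3), the error is at most $\gamma n$ in either case. ∎

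## Appendix B. Kernels for sets with small frontier

This appendix proves Theorem 7. Fix $k,h,\varepsilon$, and let $F$ be a connected graph on $N$ vertices.

**Relaxation.** Let $\mathcal K$ be the set of pairs $(d,s)$, where $d$ is a pseudometric of negative type on $V(F)$ and $s\in\mathbb R_{\ge0}^{V(F)}$, such that
$$\sum_vs_v\le k,\qquad d(u,v)\le s_u+s_v\quad\text{for every edge }uv.$$
The set $\mathcal K$ is convex and closed. It is bounded because $F$ is connected. If $|\partial_F(S)|\le k$, then $d(u,v)=|\mathbf 1_S(u)-\mathbf 1_S(v)|$ and $s=\mathbf 1_{\partial_F(S)}$ form a point of $\mathcal K$.

Let $\Pi$ be the set of probability vectors on $V(F)$ with entries at most $16h/N$. For $(d,s)\in\mathcal K$ define
$$\rho(u)=\min_{\pi\in\Pi}\sum_v\pi_v\,d(u,v).$$
The function $\rho$ is Lipschitz, being a minimum of Lipschitz functions. Moreover, for $\tau>0$,
$$\rho(u)\ge\tau\quad\Longrightarrow\quad|B(u,\tau)|<\frac N{16h}.\tag{4}$$
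Indeed, if the ball were any larger, the uniform distribution on it would belong to $\Pi$ and give $\rho(u)<\tau$.

### B.1 Kernel or separator: proof of Theorem 7

The first ingredient is a consequence of duality.

**Lemma 13.** *In polynomial time one can find either a $(k,h,\varepsilon)$-kernel of $F$ or a point $(d,s)\in\mathcal K$ with $\sum_u\rho(u)\ge\varepsilon N$.*

*Proof.* Let $\mathcal P$ be the polytope of square matrices whose rows lie in $\Pi$, and write $\langle P,d\rangle=\sum_{u,v}P(u,v)d(u,v)$. Then $\sum_u\rho(u)=\min_{P\in\mathcal P}\langle P,d\rangle$. By the minimax theorem,
$$\omega:=\max_{(d,s)\in\mathcal K}\ \min_{P\in\mathcal P}\ \langle P,d\rangle=\min_{P\in\mathcal P}\ \max_{(d,s)\in\mathcal K}\ \langle P,d\rangle.$$
Solve both outer problems to additive error $\varepsilon N$ (see Appendix D), obtaining $(d,s)$ and $P$. If $\sum_u\rho(u)\ge\varepsilon N$, return $(d,s)$.

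Otherwise $\omega<2\varepsilon N$, so $\langle P,d'\rangle\le3\varepsilon N$ for all $(d',s')\in\mathcal K$. This includes the cut metric of every set with frontier at most $k$. Hence $P$ is a kernel. ∎

The second ingredient rounds the metric when no kernel is found. For $Y\subseteq V(F)$, let
$$\operatorname{gain}(Y)=1-\frac{\text{size of a largest component of }F-Y}{N},$$
where the size is zero if $Y=V(F)$.

**Lemma 14 (Rounding).** *There is a universal constant $C_2$ with the following property. Given $(d,s)\in\mathcal K$ with $\sum_u\rho(u)\ge\varepsilon N$, a Las Vegas polynomial-time algorithm finds $Y$ with $\operatorname{gain}(Y)>0$ and $|Y|\le C_2\Lambda(k)\operatorname{gain}(Y)$.*

We prove Lemma 14 in Appendix B.2.

*Proof of Theorem 7.* Start with $U=\emptyset$. While some large component $W$ of $G-U$ has not received a kernel, apply Lemma 13 to $F=G[W]$. If it returns a kernel, keep the kernel and leave $W$ unchanged from then on. Otherwise, add to $U$ the set $Y$ given by Lemma 14. This set is nonempty, because $F$ is connected and the gain is positive. So there are at most $n$ deletions.

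Let $\Psi$ be the sum of the squared sizes of the components of $G-U$. Initially $\Psi\le n^2$. When $Y$ is deleted from $W$, the squared sizes of the pieces sum to at most $|W|$ times the size of the largest piece, which is $(1-\operatorname{gain}(Y))|W|^2$. Thus $\Psi$ drops by at least $\operatorname{gain}(Y)\,n^2/9$. The gains therefore sum to at most 9, and $|U|\le9C_2\Lambda(k)$. ∎

### B.2 Metrics with small balls give cheap separators: proof of Lemma 14

Fix $(d,s)\in\mathcal K$. We begin with a threshold rounding of the kind used by Feige et al. (2008).

**Lemma 15.** *Let $a,\mu>0$. Let $f\ge0$ be a Lipschitz function that vanishes on at least $aN$ vertices and satisfies $\sum_vf(v)\ge\mu N$. Then one can find in polynomial time a set $Y$ with $\operatorname{gain}(Y)>0$ and $|Y|\le\frac{2k}{a\mu}\operatorname{gain}(Y)$.*

*Proof.* For $\theta>0$, let $Y_\theta=\{v:|f(v)-\theta|\le s_v\}$ and $H_\theta=\{v:f(v)>\theta\}$. We have
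$$\int_0^\infty|Y_\theta|\,\mathrm d\theta\le2k,\qquad\int_0^\infty|H_\theta|\,\mathrm d\theta\ge\mu N.$$
So some $\theta>0$ has $H_\theta\ne\emptyset$ and $|Y_\theta|\le\frac{2k}{\mu N}|H_\theta|$. Only $O(N)$ values of $\theta$ need to be tried.

Suppose that $u,v\notin Y_\theta$ and $f(u)<\theta<f(v)$. Then $d(u,v)\ge f(v)-f(u)>s_u+s_v$, so $u$ and $v$ are not adjacent. Every component of $F-Y_\theta$ therefore avoids $H_\theta$ or avoids the zero set of $f$. It follows that
$$\operatorname{gain}(Y_\theta)\ge\min\{|H_\theta|/N,\ a\}\ge a|H_\theta|/N,$$
which proves the lemma. ∎

The next lemma removes the dependence on $N$.

**Lemma 16.** *Let $0<\sigma\le1$. Suppose that $F[Z]$ is connected and that $s_v\le\sigma$ for all $v\in Z$. Then $Z$ can be partitioned in polynomial time into at most $k/\sigma$ cells of $d$-diameter at most $16\sigma$.*

*Proof.* Choose a maximal set $R\subseteq Z$ with pairwise distances greater than $8\sigma$. Assign each vertex of $Z$ to a point of $R$ within distance $8\sigma$. It suffices to show that $|R|\le k/\sigma$, and we may assume $|R|\ge2$.

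Define the weight of a simple path as the sum of $s_v$ over its vertices. By the edge constraints and the triangle inequality, any two vertices on a path are at distance at most twice its weight.

For each $u\in R$, take a simple path in $F[Z]$ from $u$ to another point of $R$. Its weight exceeds $4\sigma$. Its shortest initial segment of weight at least $\sigma$ has weight at most $2\sigma$, so it stays within distance $4\sigma$ of $u$. The segments chosen for different points of $R$ are therefore disjoint. This gives $|R|\,\sigma\le\sum_vs_v\le k$. ∎

*Proof of Lemma 14.* Let $c_0$ be the constant of Theorem 17. Fix an integer $D\ge64$ with $c_0D\ge132\sqrt{2+\log D}$, and set
$$L=\Big\lceil\sqrt{\log\big(e+\tfrac k{\varepsilon h}\big)}\Big\rceil,\qquad\sigma=\frac\varepsilon{DL}.$$
Since $k/\sigma=O(\Lambda(k))$, it suffices to find $Y$ with positive gain and $|Y|=O(k/\sigma)\cdot\operatorname{gain}(Y)$. Let
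$$X=\{u:\rho(u)\ge\varepsilon/2\},\qquad Y_0=\{v:s_v>\sigma\}.$$

**Case 1: $|X|\le N/2$.** The function $f=\max\{\rho-\varepsilon/2,\,0\}$ is Lipschitz, vanishes outside $X$, and has sum at least $\varepsilon N/2$. Lemma 15 gives $|Y|\le\frac{8k}\varepsilon\operatorname{gain}(Y)$.

**Case 2: $\operatorname{gain}(Y_0)\ge\frac14$.** Then $|Y_0|\le\frac k\sigma\le\frac{4k}\sigma\operatorname{gain}(Y_0)$, and we return $Y_0$.

**Case 3: neither condition holds.** The largest component $Z$ of $F-Y_0$ has more than $3N/4$ vertices, so $|X\cap Z|>N/4$.

*Coarsening.* Partition $Z$ into cells by Lemma 16, and let $g=\lceil\sigma N/(8k)\rceil$. Within each cell, split the vertices of $X$ into groups of exactly $g$, discarding at most $g-1$ of them. At most $\frac k\sigma(g-1)\le N/8$ vertices are discarded in total. Let $T$ contain one representative from each group. Then
$$\frac Ng\le8|T|\qquad\text{and}\qquad\frac Ng\le\frac{8k}\sigma.\tag{5}$$

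Let $u,v\in T$ with $d(u,v)<\varepsilon/4$. Since $16\sigma\le\varepsilon/4$, the whole group of $v$ lies in $B(u,\varepsilon/2)$. As $u\in X$, (4) and (5) give
$$|T\cap B(u,\varepsilon/4)|<\frac N{16hg}\le\min\Big\{\frac{|T|}2,\ \frac k{2\sigma h}\Big\}.\tag{6}$$

*Separation.* On $T$, consider $d'=d/(d+\varepsilon/4)$. By Fact 18, it is a pseudometric of negative type with diameter at most one. We have $d\ge\varepsilon d'/4$, and $d'<\frac12$ exactly when $d<\varepsilon/4$.

The first bound in (6) shows that each point of $T$ is at $d'$-distance at least $\frac12$ from at least half of $T$. So $\sum_{u,v\in T}d'(u,v)\ge|T|^2/4$. The second bound shows that every open $d'$-ball of radius $\frac12$ has at most $m=2+\lfloor k/(\sigma h)\rfloor$ points. Moreover,
$$m\le DL\Big(e+\frac k{\varepsilon h}\Big)\le DL\,e^{L^2},\qquad\text{so}\qquad\log m\le(2+\log D)L^2.$$
Theorem 17 now yields sets $A,A'\subseteq T$, each of size at least $c_0|T|$, with
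$$d(A,A')\ge\frac\varepsilon4\cdot\frac{c_0}{L\sqrt{2+\log D}}=\frac{c_0D\,\sigma}{4\sqrt{2+\log D}}\ge33\sigma.$$

*Rounding.* Let $\bar A$ and $\bar A'$ be the unions of the groups represented in $A$ and $A'$. By (5), each has at least $c_0N/8$ vertices. Groups have diameter at most $16\sigma$, so $d(\bar A,\bar A')\ge\sigma$. Apply Lemma 15 to $f=d(\cdot,\bar A)$, with $a=c_0/8$ and $\mu=c_0\sigma/8$. It returns $Y$ with positive gain and
$$|Y|\le\frac{128}{c_0^2}\cdot\frac k\sigma\cdot\operatorname{gain}(Y).\qquad∎$$

## Appendix C. Optimal query complexity

This appendix proves Theorem 5. Throughout, $t=\eta n=\gamma n/100$.

### C.1 Admissible sets are almost nested: proof of Theorem 5(i)

Call $J\subseteq V$ *admissible* if $|J|\le n/2$ and $|\partial_G(J)|<\partial_t(G-J)$. The set $I$ is admissible, because $G^*$ is a spanning subgraph of $G-I$. We claim that any two admissible sets $J,J'$ satisfy
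$$\min\{|J\setminus J'|,\,|J'\setminus J|\}<t\qquad\text{or}\qquad|V\setminus(J\cup J')|<t.\tag{7}$$
By symmetry, assume $|\partial_G(J)|\le|\partial_G(J')|$. The frontier of $J\setminus J'$ in $G-J'$ is contained in $\partial_G(J)$, so it has fewer than $\partial_t(G-J')$ vertices. Hence $J\setminus J'$ or its complement in $V\setminus J'$ has fewer than $t$ vertices. This proves (7).

Compute the family $\mathcal F$ of all admissible sets by enumeration, and let $J_0$ be a largest one. By Lemma 12, it suffices to show that one of the families $\mathcal F$, $\{J_0\}$ and $\{V\setminus J_0\}$ is aligned with $I$.

If the first alternative of (7) holds for $I$ and every $J\in\mathcal F$, then $\mathcal F$ is aligned, with $S^*=I$. Otherwise some $J\in\mathcal F$ has $|I\cup J|>n-t$. Then $|I|>n/2-t$, so $0\le|J_0|-|I|<t$. Apply (7) to $I$ and $J_0$.

- In the first alternative, $|I\setminus J_0|<t$ and $|J_0\setminus I|<2t\le\gamma n/40$. So $\{J_0\}$ is aligned.
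- In the second, $|(V\setminus J_0)\setminus I|<t$ and $|I\cap J_0|=|I|+|J_0|-|I\cup J_0|<t$. So $\{V\setminus J_0\}$ is aligned. ∎

### C.2 Lower bound: proof of Theorem 5(ii)

Let $M=\lfloor1/(6\gamma)\rfloor\ge4$ and $\alpha=1/(M+2)$. Take $n=2Mw$ for a sufficiently large integer $w$, so that $3\gamma n\le w\le4\gamma n$.

**Dependence on $\gamma$.** Let $R=\lfloor t^{1/(M+1)}\rfloor$, which exceeds $n^\alpha$ for large $n$. Take a clique on $n/2$ vertices, and inside it sets $D_1\subseteq\dots\subseteq D_{M+1}$ with $|D_j|=R^j$. For $j=1,\dots,M$, add a set $Q_j$ of $w$ new vertices, each adjacent to all of $D_j$. Let $I_j=Q_1\cup\dots\cup Q_j$. Its frontier is $D_j$, so it can be created with budget $b=R^j$.

In $G-I_j$, every vertex of $D_{j+1}$ is adjacent to all the other vertices. So the frontier of a nonempty set either contains $D_{j+1}$ or is the whole complement of the set. Hence
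$$\partial_t(G-I_j)\ge\min\{R^{j+1},t\}=R^{j+1}>n^\alpha b.$$

The algorithm must therefore succeed on this one graph for each of $I_1,\dots,I_M$. Any two of these sets differ in more than $2\gamma n$ vertices, so an output is correct for at most one of them. For fixed random bits, the algorithm has at most $2^q$ possible outputs. Thus $2^q/M\ge1-\delta\ge\frac34$, which gives $q=\Omega(\log\frac1\gamma)$.

**Dependence on $\delta$.** We may assume $q\le\log\frac1\delta$. Let $G$ be a clique on $n-w$ vertices, with $w$ leaves attached to one of its vertices. The choice $I=\emptyset$, $b=0$ satisfies the hypothesis, since $G$ is connected.

Now let $a=\lfloor t/2\rfloor$, and let $I$ consist of all the leaves except a uniformly random set of $a$ of them. Then $b=1$ and $|I|>2\gamma n$. In $G-I$, a set of at least $t$ vertices meets the clique, so its frontier includes every clique vertex outside it. Hence $\partial_t(G-I)\ge t-a>n^\alpha$, and these instances satisfy the hypothesis too.

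With probability at least $\frac34$ over its random bits, the algorithm run on $I=\emptyset$ returns a set of at most $\gamma n$ vertices. Fix such bits. Under the random $I$, all the vertices queried in that run are honest with probability at least $((a-q)/w)^q$, which is at least $1000^{-q}$ for large $n$. In that event the algorithm returns the same set, whose error now exceeds $\gamma n$. Therefore $\delta\ge\frac34\cdot1000^{-q}$, which gives $q=\Omega(\log\frac1\delta)$. ∎

## Appendix D. Background on negative type metrics

A finite pseudometric $d$ is of *negative type* if $\sum_{u,v}y_uy_v\,d(u,v)\le0$ whenever $\sum_uy_u=0$. Equivalently, $\sqrt d$ is Euclidean.

**Structure theorem.** We use the following refinement of the theorem of Arora et al. (2009) and Lee (2005). It is Theorem 3.7 in the arXiv version of Manurangsi and Trevisan (2018), with spread parameter $\frac14$ and radius $\frac12$.

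**Theorem 17.** *There is a universal constant $c_0>0$ with the following property. Let $d$ be a pseudometric of negative type on a finite set $T$, with diameter at most one and $\sum_{u,v\in T}d(u,v)\ge|T|^2/4$. Suppose that every open ball of radius $\frac12$ has at most $m$ points, where $m\ge2$. Then there are sets $A,A'\subseteq T$, each of size at least $c_0|T|$, with $d(A,A')\ge c_0/\sqrt{\log m}$. Such sets can be found in randomized polynomial time.*

The conclusion can be checked directly, so repeating the algorithm until it succeeds makes it Las Vegas.

**Bounding the diameter.** The following fact is classical.

**Fact 18.** *If $d$ is a pseudometric of negative type and $a>0$, then so is $d/(d+a)$.*

*Proof.* The map $x\mapsto x/(x+a)$ is increasing and subadditive and fixes zero, so the result is a pseudometric. By Schoenberg (1938), the matrix $(e^{-\lambda d(u,v)})_{u,v}$ is positive semidefinite for every $\lambda>0$. Hence $1-e^{-\lambda d}$ is of negative type. The same then holds for
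$$\frac d{d+a}=\int_0^\infty\big(1-e^{-\lambda d}\big)\,a\,e^{-a\lambda}\,\mathrm d\lambda.\qquad∎$$

**Solving the relaxation.** Consider a convex body with a polynomial-time separation oracle and known inner and outer balls. Over such a body, the ellipsoid method minimizes, to any prescribed precision and in polynomial time, a convex Lipschitz function that can be evaluated to any precision in polynomial time (Grötschel et al., 1988, Chapter 4). Moving the output slightly toward the center of the inner ball makes it exactly feasible.

The set $\mathcal K$ of Appendix B is described by polynomially many linear constraints and one semidefinite constraint. All its coordinates lie in $[0,2k]$. It contains a ball of radius $1/\mathrm{poly}(N)$ around the point with $s_v=d(u,v)=1/(2N)$ for all $u\ne v$. We can therefore maximize over $\mathcal K$ the concave function $\min_{P\in\mathcal P}\langle P,d\rangle$, which is evaluated by linear programming.

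In the same way, we can evaluate the convex function $P\mapsto\max_{(d,s)\in\mathcal K}\langle P,d\rangle$ to any precision. We can then minimize it over $\mathcal P$, which within its affine hull contains a ball of radius $1/N$ around the uniform matrix. This gives the two approximate solutions used in Lemma 13.
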